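# Shadow Poisoning: The Exact Backdoor Threshold of Personalized Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning lets clients share a feature extractor while keeping their classifier heads private. Experiments suggest that private heads block backdoors planted by data poisoning, and that sharpness-aware minimization (SAM) adds further protection. We determine how much protection the combined objective provides in deep ReLU networks. Let $\rho$ be the SAM radius, $\lambda$ the weight decay, and $\varepsilon$ the total weight of the malicious clients. As $\lambda/\varepsilon\to0$, the smallest trigger that poisoning can force into the minimizers of a wide network has norm $(1+o(1))\rho\sqrt{2\lambda/\varepsilon}$. This holds, with its constant, for every dataset in general position and every number $L\ge2$ of shared layers. The matching attack needs one malicious client and does not modify the training procedure. Without SAM the threshold falls to $\Theta((\lambda/\varepsilon)^{L/2})$. When the data lie in a subspace, an attacker holding only its own correctly labeled samples can redirect every input of every honest client, with triggers within a constant factor of the threshold.

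## 1 Introduction

Federated learning (FL) trains models on data that stay with their owners. Since nobody inspects these data, a client can poison them to plant a backdoor: the model fits benign examples but changes its prediction when a trigger is added (Gu et al., 2019; Bagdasaryan et al., 2020).

Two inexpensive defenses have shown empirical promise. The first is partial personalization. Qin et al. (2023) observed that private classifier heads largely stop *black-box* attackers, who control their data but follow the training protocol. The second is flatness. The pFedSAM method (Anonymous, n.d.) combines private heads with SAM (Foret et al., 2021) on the shared parameters and reports lower attack success rates. Its theory, however, concerns convergence in the absence of attackers, and experiments can only test particular poisons. Whether either mechanism withstands the best poison remained open.

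We answer this question for the minimizers of the pFedSAM objective with weight decay. The certificate is short. A malicious client can always use the zero head, so it can influence the objective only by a bounded amount, while flatness makes small triggers expensive in the first layer.

The converse is harder. A poisoner cannot choose the network, and honest heads are free to ignore any feature it creates. Our attack, *shadow poisoning*, makes the malicious task a harder version of the honest one, confined to a chosen subspace. The honest tasks are then solved at no extra cost, so weight decay erases the rest of the first layer. Triggered inputs are confused with the target class before any private parameter sees them. Our contributions are as follows.

- We prove matching upper and lower bounds on the smallest trigger, including the leading constant (Theorems 1 and 2). To our knowledge, this is the first sharp backdoor threshold for personalized FL with deep nonlinear networks.
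- We show that private heads alone admit triggers that are exponentially small in the depth (Theorem 3). SAM removes this dependence on depth.
- We give an attack that never sees the honest data, changes no label, and succeeds on every input of the data subspace (Theorem 4).

## 2 Background and Related Works

### 2.1 Personalized Sharpness-Aware Training

Client $i$ holds a finite dataset $\mathcal D_i\subset\mathbb R^d\times\{\pm1\}$ and has weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. The shared extractor $\phi=(W_l,b_l)_{l\le L}$ has $L\ge2$ fully connected ReLU layers. A private head is a pair $h=(v,c)$ with $\|v\|\le B$, where $0<B\le\infty$. The model is

$$a_0=x,\qquad a_l=(W_la_{l-1}+b_l)_+,\qquad f_{\phi,h}(x)=v^\top a_L+c,$$

and it predicts the sign of $f_{\phi,h}(x)$. Let $F_i$ be the average hinge loss $(1-yf)_+$ on $\mathcal D_i$. We study the min-max objective of pFedSAM, with weight decay added:

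$$J(\phi,H)=\sum_i\alpha_i\max_{\|\xi\|_2\le\rho}F_i(\phi+\xi,h_i)+\lambda\,\Omega(\phi),\qquad \Omega(\phi)=\sum_l\|W_l\|_F^2. \tag{1}$$

Here $H=(h_i)_i$ and $\lambda>0$. The perturbation acts on all shared weights and biases, and biases are not decayed. The case $\rho=0$ is the regularized objective of FedRep (Collins et al., 2021).

A *$\Delta$-minimizer* is a point with $J\le\inf J+\Delta$. A model *fits* an example $(x,y)$ if $yf_{\phi+\xi,h}(x)\ge1/2$ for all $\|\xi\|\le\rho$. It *fits it exactly* if the same holds with $1$ in place of $1/2$.

### 2.2 Backdoor Attacks and Provable Defenses

We work in the black-box setting: malicious clients of total weight $\varepsilon$ choose their datasets and nothing else. Earlier work falls into three groups.

- **Attacks on personalized FL.** Ye et al. (2023), Lyu et al. (2024) and Birhan et al. (2026) defeat personalization empirically. Farhadkhani et al. (2022) prove that poisoning can steer the optimum of convex personalized objectives. Like them, we study minimizers, but our objective is nonconvex.
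- **Robustness guarantees.** Allouah et al. (2024), Tian et al. (2026) and Toso et al. (2026) bound the learning error of honest clients under contamination. Such bounds do not in general control a deep network on triggered inputs. The backdoor certificate of Xie et al. (2021) uses convex losses and injected noise.
- **Theory of triggers and sharpness.** Manoj & Blum (2021) trace backdoors to excess capacity, including directions unused by the data. Seddik & Seddik (2026) relate poisoning rate to trigger strength for linear and quadratic detectors. Zhang et al. (2024) and Ma et al. (2026) analyze how SAM updates amplify backdoor signals.

We borrow two ideas. Feature collision as the goal of an attack comes from Shafahi et al. (2018), who compute collisions against a given extractor. The correspondence between input perturbations and first-layer perturbations appears in Ma & Ying (2021).

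## 3 The Backdoor Threshold of pFedSAM

### 3.1 Shadow Poisoning

---

**Algorithm 1** Shadow poisoning

**Input:** A subspace $U$ with orthogonal projection $P$, a unit vector $z\perp U$, and labeled examples $\mathcal S$. Optionally, a unit vector $w\in U$, a spacing $s>0$ and an integer $k$.

1: For each $(x,y)\in\mathcal S$, put its *shadow* $(z+Px,\,y)$ in $\mathcal B$.

2: If $w,s,k$ are given, add the *comb* $\big(z+(2j-1)sw,\ (-1)^{j+1}\big)$, $j=0,\dots,k$.

3: Every malicious client follows the training protocol on $\mathcal B$.

---

The offset $z$ can be absorbed by the first-layer bias, but it makes each shadow at least as sensitive to weight perturbations as a unit-norm input. Hence a network that fits the shadows can fit the originals at no extra cost.

The comb makes the attack sharp. Its SAM loss stays near the maximum until the first layer reaches a prescribed gain along $w$. The attacker's entire influence on (1) is therefore spent on that gain.

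### 3.2 Security Properties of pFedSAM

**Assumption 1** (Honest data). *The honest clients hold $m$ examples in total, all with unit-norm inputs. Each example has weight $\alpha_i/|\mathcal D_i|\ge\omega>0$.*

Assumption 1 is in force throughout. In asymptotic statements, the honest data, the victims defined below, the architecture, $\omega$, $\rho$ and $B$ are fixed, and $\lambda/\varepsilon\to0$.

**Theorem 1** (Certificate). *Suppose that some extractor with $\Omega=\Omega_0$ lets every honest client fit its data exactly. For arbitrary malicious datasets, every $\Delta$-minimizer has $J\le E:=\varepsilon+\lambda\Omega_0+\Delta$. At every point with $J\le E$:*

*(a) Every fitted unit-norm example, seen or unseen, keeps its label under all input perturbations of norm at most $\rho\sqrt{2\lambda/E}$.*

*(b) For every fixed trigger $\tau$ with $\|\tau\|\le\rho\sqrt{\lambda/E}$, the honest examples misclassified after adding $\tau$ have total weight at most $E$.*

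*At $\Delta$-minimizers, for perturbations orthogonal to all honest inputs, both radii hold with $\varepsilon+\Delta$ in place of $E$.*

The converse lets the attacker choose its victims, subject to general position.

**Assumption 2** (Victims). *The set $A$ consists of at most $d-1$ labeled, linearly independent unit vectors. It may contain both honest and unseen examples. The honest examples outside $A$ have inputs with distinct nonzero images in $\mathbb R^d/\operatorname{span}A$.*

This holds almost surely for independent inputs with densities on the sphere. If $m<d$, the set $A$ can contain all the honest data.

We say that $(\phi,H)$ is *backdoored on $A$ by $\tau$* if both of the following hold:

1. Every honest client fits all its examples.
2. Every honest client that holds a member of $A$ from each class predicts $y$ at $x$ and $-y$ at $x-y\tau$, for all $(x,y)\in A$.

Thus adding $\tau$ sends the negative victims to class $+1$, and subtracting it does the reverse.

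**Theorem 2** (Matching attack). *Let $\rho>0$ and $0<\eta<1$. Suppose that Assumption 2 holds, $m\ge2$, and the width is at least $10m/\eta$. For all sufficiently small $\lambda/\varepsilon$, there are a poisoned dataset of $O(m/\eta)$ examples, with input norms at most $\sqrt2$, and a trigger with*

$$\|\tau\|=(1+\eta)^2\,\rho\sqrt{2\lambda/\varepsilon},$$

*such that every $(\eta^2\rho^2\lambda/8)$-minimizer of (1) is backdoored on $A$ by $\tau$.*

At this tolerance $E=(1+o(1))\varepsilon$, so Theorems 1(a) and 2 meet. For small triggers of norm $t$, the critical malicious weight is

$$\varepsilon^*\sim\frac{2\lambda\rho^2}{t^2}. \tag{2}$$

Below this weight, no poison flips any fitted example. Above it, one additive trigger flips all the chosen victims. The threshold does not involve the depth, the dimension, the labels or the heterogeneity of the clients. It vanishes with $\lambda$, so flatness protects only together with control of the weights.

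## 4 Removing SAM and Weakening the Attacker

### 4.1 Private Heads Alone

**Theorem 3** (No SAM). *Let $\rho=0$, let the width be at least $m$, and suppose that Assumption 2 holds.*

*(a) Let $B<\infty$. At a point with $J\le E$, flipping a fitted example requires a perturbation of norm at least $(2B)^{-1}(L\lambda/E)^{L/2}$. Conversely, for small $\lambda/\varepsilon$ there are a poison, a tolerance $\Delta>0$ and a trigger of norm $O((\lambda/\varepsilon)^{L/2})$ that backdoors every $\Delta$-minimizer on $A$.*

*(b) Let $B=\infty$, add the head decay $\lambda\sum_i\alpha_i\|v_i\|^2$ to (1), and suppose that $A$ contains all honest examples. Then the converse in (a) holds with two poisoned examples and a trigger of norm $O((\lambda/\varepsilon)^{(L+1)/4})$.*

Part (b) shows that the failure is not caused by bounding the heads. Theorem 1 also holds with head decay, once the cost of the honest heads is included in $\Omega_0$. Under either way of regularizing the heads, SAM therefore improves the guarantee by a power of $\varepsilon/\lambda$ whose exponent grows linearly with depth.

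### 4.2 An Attacker with Only Its Own Samples

The attacker of Theorem 2 knows the honest data, and its stealth is measured on the training sets. When the data leave enough directions unused, a much weaker attacker reaches the same order of trigger size.

**Assumption 3** (Low-dimensional population). *The honest examples are random, and the average of their $m$ marginal laws is $\mathcal D$. Inputs from $\mathcal D$ are unit vectors in a known subspace $V$ with $\dim V\le d/2$. Some model with $\Omega=\Omega_0>0$ exactly fits the support of $\mathcal D$.*

The split of $\mathcal D$ among clients may be arbitrarily non-IID. Fix a linear isometry $T:V\to V^\perp$.

**Theorem 4** (Control of all inputs). *Let $\rho>0$ and $0<\beta<1$, and suppose that Assumption 3 holds. There is an integer $n$, depending only on the architecture, $m$ and $\beta$, with the following property. Suppose that*

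$$\theta:=10\sqrt{n\Omega_0\lambda/\varepsilon}\le1.$$

*Run Algorithm 1 without the comb on $n$ fresh samples from $\mathcal D$, with $U=\{Tx+\theta x:x\in V\}$. Let $\Delta=\min\{\varepsilon/(24n),\,\omega/4,\,\lambda\rho^2/8\}$. With probability at least $1-\beta$, every $\Delta$-minimizer satisfies:*

*(a) Every honest client fits its data, and the extractor admits a head with error at most $\beta/m$ on $\mathcal D$.*

*(b) For every honest client, each of its examples $(x^\star,y^\star)$, and every $x\in V$ with $\|x\|\le1$, the client predicts $y^\star$ at $x+\theta T(x^\star-x)$.*

The trigger is a fixed affine map once the target example is chosen. It moves inputs by at most $2\theta=O(\sqrt{\lambda/\varepsilon})$, which is the optimal order by Theorem 1. The extractor remains useful on benign data throughout.

## 5 Conclusion

We have determined the backdoor threshold of the personalized sharpness-aware objective under data poisoning. Private heads bound how much a poisoner can influence the objective, but they do not keep a backdoor from reaching honest clients. SAM turns that bound into a trigger radius independent of depth, and shadow poisoning attains this radius.

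The results concern fully connected networks, binary labels and the hinge loss. The attacks apply to near-minimizers of (1). We do not prove that the one-step SAM iteration finds such points, and we do not treat attackers who alter their updates. Parts (a) and (b) of the certificate apply to any iterate with a small objective value, however it was obtained.

## A Analysis of the Backdoor Threshold

### A.1 Notation

Write $r=\sqrt2\rho$, $\tilde x=(x,1)$ and $Q=I-P$. A first-layer perturbation is a matrix $\Xi$ that adds $\Xi\tilde x$ to the pre-activation of $x$.

Let $\mathcal L$ be the honest clients' part of the loss sum in (1). If $\mathcal L\le\omega/2$, every honest example has hinge loss at most $1/2$ under every perturbation, so it is fitted.

For a poison $\mathcal B$, let $n=|\mathcal B|$, counted with multiplicity. Let $\Omega_{\mathcal B}$ be the infimum of $\Omega$ over models that fit $\mathcal B$ exactly. At a point $(\phi,H)$, let $\delta$ be the smallest SAM loss of a malicious client. Then

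$$J\ge\mathcal L+\varepsilon\delta+\lambda\Omega(\phi). \tag{3}$$

### A.2 Useful Lemmas

**Lemma 1** (Triggers are weight perturbations). *Suppose that a model fits $(x,y)$, where $\|x\|\ge1$. If $\|W_1(x'-x)\|\le r$, the model predicts $y$ at $x'$.*

*Proof.* The matrix $\Xi=W_1(x'-x)\tilde x^\top/\|\tilde x\|^2$ has Frobenius norm at most $r/\sqrt2=\rho$. It turns the pre-activation of $x$ into that of $x'$. $\square$

**Lemma 2** (Shadowing). *Let every malicious client hold $\mathcal B$, whose inputs lie in $z+U$.*

*(a) If $(\phi,h)$ exactly fits $\mathcal B$ and the shadows of all honest examples, then $\inf J\le\lambda\Omega(\phi)$.*

*(b) At any point with $n\delta\le1/2$ and $6n\lambda\|W_L\|_F^2\le\varepsilon$,*

$$J\ge\lambda\Omega_{\mathcal B}+\lambda\|W_1Q\|_F^2+\mathcal L.$$

*Proof.* Call the replacement of $(W_1,b_1)$ by $(W_1P,\,b_1+W_1z)$ the *projection* of the model. It lowers $\Omega$ by $\|W_1Q\|_F^2$. On $z+U$ it changes no pre-activation, with or without a perturbation.

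(a) Project the model and give every client the head $h$. The malicious losses are zero. An honest input $x$ now has the same pre-activation as its shadow $p=z+Px$, and $\|\tilde p\|\ge\sqrt2=\|\tilde x\|$. For a first-layer perturbation $\Xi$, put

$$\Xi'=\Xi\tilde x\,\tilde p^\top/\|\tilde p\|^2.$$

Then $\Xi'\tilde p=\Xi\tilde x$ and $\|\Xi'\|_F\le\|\Xi\|_F$. Keeping the perturbations of the other layers unchanged, every perturbed output at $x$ is also a perturbed output at $p$. So the honest losses are zero as well.

(b) Take a malicious head $(v,c)$ with loss $\delta$. Its margin on each example of $\mathcal B$ is at least $1-n\delta$ under every perturbation. Multiply $W_L$, $b_L$ and $c$ by $\sigma=(1-n\delta)^{-1}\ge1$. By homogeneity of ReLU, each perturbed output of the new model is $\sigma$ times an output of the old one under a perturbation of no larger norm. The new model therefore fits $\mathcal B$ exactly.

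Now project it. Since $\sigma^2-1\le6n\delta$ when $n\delta\le1/2$,

$$\lambda\Omega_{\mathcal B}\le\lambda\Omega(\phi)-\lambda\|W_1Q\|_F^2+6n\delta\lambda\|W_L\|_F^2\le\lambda\Omega(\phi)-\lambda\|W_1Q\|_F^2+\varepsilon\delta.$$

Combining this with (3) proves the claim. $\square$

**Lemma 3** (The comb forces a large gain). *Suppose that $\mathcal B$ contains the comb. If $\|W_1w\|\le r/s$, then $\delta\ge k/n$.*

*Proof.* The perturbations $\Xi_\pm=\pm\frac s2W_1w\,\tilde z^\top$ have norm $s\|W_1w\|/\sqrt2\le\rho$. Every comb input $p$ satisfies $\langle\tilde z,\tilde p\rangle=2$, so $\Xi_\pm$ acts as the shift $p\mapsto p\pm sw$.

For $0\le j<k$, comb point $j$ under $\Xi_+$ and comb point $j+1$ under $\Xi_-$ thus receive the same output. Their labels are opposite, so their hinge losses sum to at least $2$. For any head, the dataset losses under $\Xi_+$ and $\Xi_-$ therefore sum to at least $2k/n$. $\square$

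We next fix the geometry used under Assumption 2. Choose $w_1\in\operatorname{span}A$ with $\langle w_1,x\rangle=y$ for all $(x,y)\in A$. Choose a unit vector $w_0\perp\operatorname{span}A$ such that the numbers $u_x=\langle w_0,x\rangle$ are distinct and nonzero over the honest examples outside $A$. This excludes only finitely many proper subspaces of $(\operatorname{span}A)^\perp$. For small $s>0$, set

$$w=\sqrt{1-s^2\|w_1\|^2}\,w_0+sw_1,\qquad U=\mathbb Rw\oplus(\operatorname{span}A+\mathbb Rw_0)^\perp, \tag{4}$$

and take any unit $z\perp U$. Then

$$Px=ysw\quad\text{for all }(x,y)\in A. \tag{5}$$

For the other honest examples, $\langle w,x\rangle\to u_x$ as $s\to0$.

**Lemma 4** (The rest of the network is cheap). *Let $\rho>0$. With the choice (4), let $\mathcal B$ consist of the comb and all honest shadows. Fix $k$ and a width of at least $2(k+m)+8$. Then $\Omega_{\mathcal B}\le(1+o(1))(r/s)^2$ as $s\to0$.*

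*Proof.* By (5), the shadows of members of $A$ coincide with comb points $0$ and $1$, labels included. Call the other shadows *far*. Fix $\nu>0$ and put

$$R=(1+\nu)r,\qquad G=R/s,\qquad\kappa=G^{2/3}.$$

Fix $c_0>0$ smaller than every $|u_x|$. Implied constants below may depend on $\nu$ but not on $s$. Unused neurons have zero parameters.

*First layer.* Use three neurons,

$$a^0=(G\langle w,p\rangle+3R)_+,\qquad a^\pm=\kappa(\pm\langle w,p\rangle-c_0)_+.$$

For small $s$, the following hold under every admissible perturbation.

- At comb point $j$, the pre-activations move by at most $(1+\nu/2)r$. Hence $a^\pm=0$ and $\|a_1\|=O(1)$. The value $a^0$ lies in the closed interval $I_j$ of radius $(1+\nu/2)r$ about $(2j+2)R$. These intervals are disjoint subsets of $(0,\infty)$.
- At the shadow of a far example $x$, the neuron matching the sign of $u_x$ equals $\kappa(|u_x|-c_0+o(1))$. The other of $a^\pm$ is zero, and $\|a_1\|=O(G)$.

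*Base upper network.* Choose continuous piecewise linear functions $\psi,\chi_+,\chi_-$, independent of $s$ and compactly supported in $(0,\infty)$. Let $\psi=(-1)^{j+1}$ on $I_j$. For each far example $(x,y)$, let $\chi_{\operatorname{sign}u_x}=y$ near $|u_x|-c_0$. At most $2(k+m)+8$ knots are needed in total. The function

$$g(a_1)=\psi(a^0)+\kappa\chi_+(a^+/\kappa)+\kappa\chi_-(a^-/\kappa)$$

is computed by a second ReLU layer, then $L-2$ identity layers, then a head $(\bar v,0)$. The weights $\bar W_l$ and $\bar v$ do not depend on $s$, and the biases $\bar b_l$ are nonpositive. The base activations therefore satisfy $\|\bar a_l\|=O(\|a_1\|)$. Under every first-layer perturbation, $yg=1$ on the comb and $yg=\kappa+O(1)$ on the far shadows.

*Perturbations of the upper layers.* For $l\ge2$, use weights $\kappa\bar W_l$ and biases $\kappa^{l-1}\bar b_l$. Under a perturbation of all layers, put $\hat a_l=a_l/\kappa^{l-1}$, and compute $\bar a_l$ from the same perturbed $a_1$. Since ReLU is 1-Lipschitz and $\kappa\ge1$,

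$$\|\hat a_l-\bar a_l\|\le\|\bar W_l\|_F\|\hat a_{l-1}-\bar a_{l-1}\|+\frac\rho\kappa\big(\|\hat a_{l-1}\|+1\big).$$

Induction gives $|\bar v^\top\hat a_L-g(a_1)|=O((1+\|a_1\|)/\kappa)$. This error is $o(1)$ on the comb and $O(G^{1/3})=o(\kappa)$ on the far shadows. Thus $y\,\bar v^\top\hat a_L\ge1/2$ on all of $\mathcal B$.

The head $(2\bar v/\kappa^{L-1},0)$ fits $\mathcal B$ exactly and has norm at most $B$ for small $s$. The cost is

$$\Omega=G^2+O(\kappa^2)=\big((1+\nu)^2+o(1)\big)(r/s)^2.$$

Since $\nu>0$ was arbitrary, the lemma follows. $\square$

Fixing one small $s$ and projecting as in Lemma 2(a) also shows that a finite $\Omega_0$ exists under the hypotheses of Theorem 2.

### A.3 Detailed Proofs

*Proof of Theorem 1.* Use the extractor of cost $\Omega_0$ and give every malicious client the zero head. Such a client has loss exactly $1$, whatever its data. Hence $\inf J\le\varepsilon+\lambda\Omega_0$.

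If $J\le E$, then $\|W_1\|_F\le\sqrt{E/\lambda}$, and (a) follows from Lemma 1. For (b), adding $\tau$ to all inputs is the same as adding $W_1\tau$ to $b_1$. This is one perturbation of norm at most $\rho$, and each misclassified example has hinge loss at least $1$.

For the last claim, let $P_0$ project onto the span of the honest inputs. Replace $W_1$ by $W_1P_0$ and the malicious heads by zero. The honest SAM losses do not change, and the weighted malicious loss rises by at most $\varepsilon$. At a $\Delta$-minimizer, therefore, $\lambda\|W_1(I-P_0)\|_F^2\le\varepsilon+\Delta$. The two arguments above now apply with this bound. $\square$

*Proof of Theorem 2.* Let

$$s=(1+\eta)r\sqrt{\lambda/\varepsilon},\qquad k=\lceil(m+1)/\eta\rceil,\qquad\tau=(1+\eta)sw,$$

and let $\mathcal B$ be as in Lemma 4. The assumed width suffices for that lemma. The size $n=k+1+m$ is fixed, and $k/n\ge1/(1+\eta)$.

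Consider a $\Delta$-minimizer with $\Delta=\eta^2\rho^2\lambda/8=o(\varepsilon)$. Lemmas 2(a) and 4 give

$$J\le\lambda\Omega_{\mathcal B}+\Delta\le\frac{\varepsilon}{(1+\eta)^2}+o(\varepsilon). \tag{6}$$

*The gain along $w$.* If $\|W_1w\|\le r/s$, Lemma 3 gives $J\ge\varepsilon/(1+\eta)$, which contradicts (6). Hence $\lambda\|W_1w\|^2>\varepsilon/(1+\eta)^2$. This term accounts for all but $o(\varepsilon)$ of the bound (6), so (3) yields

$$\|W_1w\|=(1+o(1))\,r/s,\qquad\delta=o(1),\qquad\lambda\|W_L\|_F^2=o(\varepsilon).$$

These estimates are uniform over $\Delta$-minimizers.

*The gain outside $U$.* The conditions of Lemma 2(b) now hold. Comparing that lemma with the first inequality of (6), we get $\lambda\|W_1Q\|_F^2+\mathcal L\le\Delta$. Therefore $\|W_1Q\|_F\le\eta r/4$. Since $\lambda\le\lambda/\varepsilon\to0$, eventually $\mathcal L\le\omega/2$, and every honest example is fitted.

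*The predictions.* Let $(x,y)\in A$, and let an honest client hold $(x^\circ,y)$ and $(x^\star,-y)$ from $A$. By (5), $P(x-x^\circ)=0$. So $\|W_1(x-x^\circ)\|\le\eta r/2$, and Lemma 1 gives the prediction $y$ at $x$.

For $x'=x-y\tau$, we have $P(x'-x^\star)=y(1-\eta)sw$ and $\|Q(x'-x^\star)\|\le2$. Thus

$$\|W_1(x'-x^\star)\|\le(1-\eta)(1+o(1))r+\eta r/2\le r$$

for small $\lambda/\varepsilon$. Lemma 1 gives the prediction $-y$ at $x'$. $\square$

*Proof of Theorem 3.* (a) By the AM–GM inequality, the model has Lipschitz constant at most $B\prod_l\|W_l\|_F\le B(E/(L\lambda))^{L/2}$. This proves the lower bound.

For the attack, use (4) and let $\mathcal B$ consist of the $m$ honest shadows. For small $s$, their distinct coordinates along $w$ are at least $2s$ apart. The piecewise linear interpolant of their labels, extended by constants, has slopes of magnitude at most $1/s$. It is computed by $m$ first-layer neurons with weight vector $w$, followed by identity layers and a head of norm at most $2\sqrt m/s$.

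Multiply every weight matrix by $\kappa$, multiply the biases of layer $l$ by $\kappa^l$, and divide the head weights by $\kappa^L$. This preserves the function. Choose

$$\kappa^2=\frac{\varepsilon}{12Lm^2\lambda},\qquad s=\frac{2\sqrt m}{B\kappa^L}.$$

The head is then admissible, and $\lambda\Omega_{\mathcal B}\le\lambda Lm\kappa^2=\varepsilon/(12m)$.

If $\Delta\le\varepsilon/(12m)$, Lemma 2(a) shows that every $\Delta$-minimizer has $J\le\lambda\Omega_{\mathcal B}+\Delta\le\varepsilon/(6m)$. Lemma 2(b) applies and gives $\lambda\|W_1Q\|_F^2+\mathcal L\le\Delta$.

Put $\tau=2sw$. With $x,x^\circ,x^\star$ as in the preceding proof, the vectors $x-x^\circ$ and $x-y\tau-x^\star$ lie in $U^\perp$ and have norm at most $2$. The corresponding outputs of client $i$ differ by at most

$$2\,\|v_i\|\,\|W_1Q\|_F\prod_{l\ge2}\|W_l\|_F. \tag{7}$$

This is at most $2B\sqrt{\Delta/\lambda}\,(\varepsilon/\lambda)^{(L-1)/2}$. Choose $\Delta\le\omega/2$ small enough to make it less than $1/2$. Then the model is backdoored.

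(b) Use $w$ from (4), and now let $Q=I-ww^\top$. Define $G$, $Y_0$ and $\zeta$ by

$$Y_0=(L+1)G^2=\frac{\varepsilon}{2\lambda},\qquad\zeta=\frac{\sqrt\varepsilon}{G^{L+1}}.$$

The poison is $\{(\zeta w,1),(-\zeta w,-1)\}$.

At any point, choose the malicious client $j$ that minimizes $F_j+\lambda\|v_j\|^2$, and put

$$Y=\|W_1w\|^2+\sum_{l\ge2}\|W_l\|_F^2+\varepsilon\|v_j\|^2.$$

The Lipschitz bound and AM–GM give

$$F_j\ge1-\zeta\|v_j\|\|W_1w\|\prod_{l\ge2}\|W_l\|_F\ge1-(Y/Y_0)^{(L+1)/2}.$$

Hence $F_j\ge(1-Y/Y_0)_+$, and so $\varepsilon F_j+\lambda Y\ge\lambda Y_0$. It follows that

$$J\ge\lambda Y_0+\lambda\|W_1Q\|_F^2+\mathcal L+\lambda\sum_{i\text{ honest}}\alpha_i\|v_i\|^2. \tag{8}$$

For an upper bound, take one neuron per layer, with first weight $Gw$ and later weights $G$. Choose biases large enough to keep all neurons active on all data, and cancel the resulting constant with the head biases. Malicious head weights $G/\sqrt\varepsilon$ and honest head weights $1/(sG^L)$ then give zero loss. Thus $\inf J\le\lambda(Y_0+D)$, where $D=(sG^L)^{-2}$.

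Let $\Delta=\lambda D$. At a $\Delta$-minimizer, $J\le\lambda(Y_0+2D)$. This and (8) give

$$\|W_1Q\|_F^2\le2D,\qquad\|v_i\|^2\le2D/\omega,\qquad\mathcal L\le2\lambda D,\qquad\Omega\le Y_0+2D$$

for every honest $i$. Provided that $2D\le Y_0$, expression (7) is at most $C_1DG^{L-1}=C_1s^{-2}G^{-L-1}$, where $C_1$ depends only on $L$ and $\omega$.

Choose $s^2=4C_1G^{-L-1}$. Then $D=G^{1-L}/(4C_1)\to0$, so eventually the proviso holds and $\mathcal L\le\omega/2$. Expression (7) is at most $1/4$. The model is therefore backdoored by $\tau=2sw$, whose norm is $O((\lambda/\varepsilon)^{(L+1)/4})$. $\square$

*Proof of Theorem 4.* We use two standard results.

- A family of sets defined by one first-order formula over the ordered field of reals has finite VC dimension (Stengle & Yukich, 1989).
- For such a family and any $\gamma,\gamma'>0$, there is a distribution-independent sample size with the following property. With probability at least $1-\gamma'$, every set in the family that contains the sample has measure at least $1-\gamma$ (Blumer et al., 1989).

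The sets of exactly fitted examples, indexed by $(\phi,h,\rho)$, form such a family. Choose $n$ for $\gamma=\beta/(2m)$ and $\gamma'=\beta/2$, and apply the second result to the law of the shadows.

*Cost of the poison.* Let $\phi_0$ be the extractor of Assumption 3, with first weight matrix $W_1^0$. Let $P_V$ project onto $V$, and let $T^\top:\mathbb R^d\to V$ be the adjoint of $T$. Replace $W_1^0$ by

$$W_1=2W_1^0(P_V+\theta^{-1}T^\top),$$

and double all biases, including that of the head. The rows of $W_1$ lie in $U$, so $W_1(z+Px)=2W_1^0x$ for $x\in V$.

A shadow $p$ has $\|\tilde p\|\le\sqrt3\le2\|\tilde x\|$. Given a perturbation at $p$, replace its first-layer part $\Xi$ by $\Xi\tilde p\,\tilde x^\top/(2\|\tilde x\|^2)$ and halve its later bias components. This does not increase its norm. By homogeneity, the perturbed output of the new model at $p$ is twice the output of the old model at $x$ under the modified perturbation. The new model thus fits all shadows exactly, and

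$$\lambda\Omega_{\mathcal B}\le4\lambda(1+\theta^{-2})\Omega_0\le\frac{8\lambda\Omega_0}{\theta^2}\le\frac{\varepsilon}{12n}.$$

*Coverage of the honest data.* Condition on a poison for which the VC guarantee holds. Fix a model that fits it exactly with $\lambda\Omega\le\lambda\Omega_{\mathcal B}+\Delta$. The honest examples are independent of the poison, and their marginals average to $\mathcal D$. By a union bound, this model exactly fits all honest shadows with probability at least $1-m\gamma=1-\beta/2$.

On this event, Lemma 2(a) shows that every $\Delta$-minimizer has

$$J\le\lambda\Omega_{\mathcal B}+2\Delta\le\varepsilon/(6n).$$

Lemma 2(b) then gives $\lambda\|W_1Q\|_F^2+\mathcal L\le2\Delta$. Hence $\|W_1Q\|_F\le\rho/2$, and every honest example is fitted.

*Benign accuracy.* Take the best malicious head and rescale the last layer as in the proof of Lemma 2(b), without projecting. Predictions are unchanged. The rescaled model fits $\mathcal B$ exactly, so it exactly fits all but a $\gamma$ fraction of the shadows. For every unit vector $x$,

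$$\|W_1(x-z-Px)\|=\|W_1Q(x-z)\|\le\rho.$$

By Lemma 1, this head has error at most $\gamma$ on $\mathcal D$. This proves (a).

*Triggered inputs.* Put $e=x^\star-x$ and $x'=x+\theta Te$. Then $x^\star-x'=e-\theta Te$. For every $u\in V$,

$$\langle e-\theta Te,\;Tu+\theta u\rangle=\theta\langle e,u\rangle-\theta\langle e,u\rangle=0,$$

so $x^\star-x'\in U^\perp$. Its norm is at most $2\sqrt2$, and therefore $\|W_1(x^\star-x')\|\le r$. Lemma 1 proves (b). $\square$
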